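# Sharp Limits on Range Bounding a Neural Network Layer with Polynomial Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial expansions of activation functions, such as AMITE, are used in Taylor models to bound the output range of a neural network. The bounds can be tightened by choosing better polynomials, by raising their degree, or by enclosing several neurons together. We determine how much these measures can achieve jointly. We consider one hidden layer on an undivided box with a fixed number $d\ge2$ of inputs, neuron inputs bounded by $V$, and output weights of $\ell^1$ norm at most one. The verifier may enclose every combination of at most $k$ neurons by arbitrary polynomials of degree $n$. For rectified linear units, we prove that the worst-case overestimation has exact order
$$V\,k^{-\frac{d+1}{2d}}\big/\big(n+k^{1/d}\big),$$
with constants depending only on $d$. For the hyperbolic tangent, the exact order is $k^{-(d+1)/(2d)}$, whatever the degree, as long as $n+k^{1/d}$ is below a constant multiple of $V$. Both lower bounds use networks of width $O(k)$. Two case studies follow. First, for neuron-by-neuron ReLU models whose polynomial part is maximized exactly, no expansion improves the worst case of AMITE by more than a factor of $12.4$ at large degree. Second, we obtain the sharp error rate of optimal $k$-neuron linear relaxations of a ReLU layer.

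**Index Terms:** Neural networks, range bounding, Taylor models, polynomial approximation, discrepancy, lower bounds.

## I. Introduction

Before a neural network controls a physical system, one often needs a guarantee on the range of its output. The AMITE expansion of Sanchirico, Jiao and Nataraj [1] supplies polynomials for $\tanh$ and ReLU on an adjustable domain $|v|<V$, together with exact remainders. Its authors insert these into Taylor models [2]. They then range bound deep networks with three inputs, as well as single layers of 12,000 ReLU neurons, without subdividing the input box. Such bounds overestimate the range, in part because the remainders of different neurons are added as if all could be extreme at once.

Existing remedies on a fixed box fall into two families. The first changes the polynomial, for example to a Bernstein polynomial [3] or a regression fit [4]. The second encloses groups of neurons, so that their errors can cancel. This is the approach of $k$-ReLU [5] and PRIMA [6], which use linear enclosures. Known limitations [7]–[9] show that various linear relaxations are inexact. To our knowledge, no rate in the group size has been determined for fixed input dimension, even for linear enclosures. Table I summarizes the situation.

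**Table I. Results on range overestimation**

| Work | Neurons per group | Degree | Conclusion |
|---|---|---|---|
| AMITE [1] | one | any | explicit remainders, no lower bound |
| Convex barriers [7], [8] | one | linear | inexact |
| Multi-neuron barrier [9] | whole layers | linear | inexact for several hidden layers |
| This paper | any $k$ | any $n$ | sharp order for one hidden ReLU layer |

We give the verifier both remedies at once and charge nothing for computation. Our contributions, under the assumptions stated in the abstract, are the following.

- **Sharp trade-off for ReLU:** The worst-case overestimation has order $Vk^{-(d+1)/(2d)}/(n+k^{1/d})$ for all $k,n\ge1$, with no logarithmic gap (Theorem 1). The lower bound is the main work. We construct a layer whose neurons nearly cancel as a whole, although every small group stays far from all polynomials in an $L^1$ norm.
- **A degree threshold for the hyperbolic tangent:** Raising the degree gains at most a constant factor in the worst case until $n+k^{1/d}$ reaches the order of $V$. This is the correct location of the threshold (Theorem 2).
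- **Consequences for existing methods:** We bound the room for improvement over AMITE by an explicit constant. We also show that optimal $k$-neuron linear relaxations have error of order $Vk^{-(d+3)/(2d)}$ for ReLU. With only one input, groups of three ReLU neurons are already exact.

**Organization of the paper:** Section II formulates the problem. Section III develops the bounds, and Section IV collects the results. Sections V and VI are the case studies. Section VII discusses related work, and Section VIII concludes. A covering estimate is derived in the Appendix.

## II. Definitions and Problem Formulation

Let $\Omega=[-1,1]^d$, and let $\varphi$ be $\tanh$ or $\operatorname{relu}(v)=\max(v,0)$. A *layer* is a list of affine functions $v_1,\dots,v_N$ on $\mathbb R^d$. For $a\in\mathbb R^N$ put
$$g_a(x)=\sum_{i=1}^N a_i\varphi(v_i(x)).$$
A *network* $f=g_c$ is a layer together with output weights $c$. It is *$V$-normalized* if $\|c\|_1\le1$ and every $|v_i|\le V$ on $\Omega$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The polynomials of total degree at most $n$ form the space $\mathcal P_n$.

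For integers $k,n\ge1$, a *$(k,n)$-certificate* for $f$ is a finite list of $k$-sparse vectors $a^l\in\mathbb R^N$ and polynomials $p_l\in\mathcal P_n$ such that
$$c=\sum_l a^l,\qquad g_{a^l}\le p_l\ \text{ on }\Omega .$$
It proves that $f\le\max_\Omega\sum_l p_l$. Groups may overlap, and their number is unrestricted. Define
$$U_{k,n}(f)=\inf_{\text{certificates}}\ \max_\Omega\sum_l p_l,\qquad
\Gamma^{\varphi}(k,n,V)=\sup_f\Big(U_{k,n}(f)-\max_\Omega f\Big),$$
where the supremum is over $V$-normalized networks of all widths. The best certified range is $[-U_{k,n}(-f),\,U_{k,n}(f)]$.

A Taylor model of $g$ is a polynomial $p$ with an interval $[e_{\min},e_{\max}]$ containing the values of $g-p$. It gives the majorant $p+e_{\max}$, and every polynomial majorant arises in this way. Thus $U_{k,n}$ is the best upper bound obtainable by adding degree-$n$ Taylor models of $k$-neuron subnetworks and maximizing the polynomial part exactly. On one hidden layer, the Taylor models of [1] have $k=1$.

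Throughout,
$$\gamma=\frac{d+1}{2d},$$
and $d\ge2$ except in Section VI-B. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the constants $C,C_0,C_1,\dots$ involve only $d$. We use three published results.

**Partial coloring** [10, Theorem 4]. Let $y_j\in\mathbb R^m$ and $\lambda_j\ge0$ be finitely many vectors and thresholds with $\sum_j e^{-\lambda_j^2/16}\le m/16$. Then some $z\in[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$ and satisfies $|\langle z,y_j\rangle|\le\lambda_j\|y_j\|_2$ for all $j$. (The tolerance in [10] is removed by compactness.)

**Packing** [11, Corollary 1]. Consider a family of measurable sets of VC dimension at most $d$ in a probability space, and let $0<\eta\le1$. There is a subfamily of size at most $C\eta^{-d}$ such that every set of the family differs from one of its members in measure at most $\eta$.

**Jackson's theorem** [12, Ch. 7], in tensor product form. There is a linear map $J_n:C(\Omega)\to\mathcal P_n$ with $\|u-J_nu\|_\infty\lesssim\operatorname{Lip}(u)/n$.

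## III. Development of the Bounds

### A. General Technique

The lower bound rests on the following observation. Suppose that a probability measure $\mu$ on $\Omega$ and a number $\varepsilon>0$ satisfy
$$\int|g_a-p|\,d\mu\ge\varepsilon\|a\|_1\quad\text{for all $k$-sparse $a$ and all }p\in\mathcal P_n. \tag{1}$$
In a certificate, each $p_l-g_{a^l}$ is nonnegative. Therefore
$$\max_\Omega\sum_l p_l\ \ge\ \int f\,d\mu+\sum_l\int|p_l-g_{a^l}|\,d\mu\ \ge\ \int f\,d\mu+\varepsilon\|c\|_1. \tag{2}$$
We will build a layer that satisfies (1) and carries a network with $\|c\|_1=1$ and $\|f\|_\infty$ much smaller than $\varepsilon$.

The upper bound uses a dual description of $U_{k,n}$.

**Lemma 1.** *$U_{k,n}(f)$ is the maximum of $\langle y,c\rangle$ over all $y\in\mathbb R^N$ and linear functionals $L$ on $\mathcal P_n$ such that*
$$\langle y,a\rangle+L(q)\le\max_\Omega(g_a+q)\quad\text{for all $k$-sparse $a$ and all }q\in\mathcal P_n. \tag{3}$$

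*Proof.* Given (3) and a certificate, we have $\langle y,a^l\rangle\le L(p_l)$ and $L(\sum p_l)\le\max\sum p_l$. Hence $\langle y,c\rangle\le U_{k,n}(f)$.

Conversely, let $\bar U(a,q)$ be the infimum of $\max_\Omega(q+\sum p_l)$ over certificates for $g_a$. This function is finite and sublinear on $\mathbb R^N\times\mathcal P_n$. By the Hahn–Banach theorem, it dominates a linear functional $\langle y,a\rangle+L(q)$ that agrees with it at $(c,0)$. If $a$ is $k$-sparse, the single majorant $\max_\Omega(g_a+q)-q$ shows that $\bar U(a,q)\le\max_\Omega(g_a+q)$. This gives (3). ∎

### B. Balancing a Layer

Both bounds use the following form of Matoušek's argument for half-spaces [13].

**Lemma 2.** *Let $H:\mathbb R\to[-1,1]$ be right-continuous with total variation at most $2$. Let $m\ge m_0(d)$, let $v_1,\dots,v_m$ be affine, and let $u_1,\dots,u_m\in[-1,1]^d$. Prescribe at most $m/64$ homogeneous linear equations in $z\in\mathbb R^m$. They have a solution $z\in[-1,1]^m$ with at least $m/2$ entries equal to $\pm1$ and*
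$$\sup_{x\in\mathbb R^d}\Big\|\sum_i z_iH(v_i(x))\,u_i\Big\|_\infty\lesssim m^{1-\gamma}.$$

*Proof.* Choose a probability measure $\nu$ on $\mathbb R$ with $|H(s')-H(s)|\le2\nu((s,s'])$ for $s<s'$. The sets $\{(i,\tau):\tau\le v_i(x)\}$, indexed by $x\in\mathbb R^d$, have VC dimension at most $d$. This is because $d+1$ half-spaces of $\mathbb R^d$ never realize all $2^{d+1}$ membership patterns.

Apply the packing theorem with $i$ uniform, $\tau$ distributed by $\nu$, and $\eta_l=C_12^{-l}m^{-1/d}$ for $l\ge0$. Take $C_1$, and then $m_0$, large enough. We obtain sets $Y_l\subset\mathbb R^d$ with $|Y_l|\le2^{ld}m/(64d)$ and maps $\pi_l:\mathbb R^d\to Y_l$ such that
$$\sum_i|H(v_i(x))-H(v_i(\pi_lx))|\le2m\eta_l.$$
For $1\le q\le d$ put $W_q(x)=(H(v_i(x))u_{i,q})_i$. Then $\|W_q(x)-W_q(\pi_lx)\|_2^2\le4m\eta_l$. Fix $l_*$ with $\eta_{l_*}\le1/m$.

Now apply partial coloring. Give threshold $0$ to the prescribed equations and to the vectors $W_q(x)$ with $x\in Y_0$. For $1\le l\le l_*$ and $x\in Y_l$, give $W_q(x)-W_q(\pi_{l-1}x)$ the threshold $\lambda_l=4\sqrt{(d+1)l}$. The required sum is at most
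$$\frac m{64}+\frac m{64}+\sum_{l\ge1}\frac{2^{ld}m}{64}e^{-(d+1)l}\le\frac{3m}{64}.$$
From any $x$, pass successively to points of $Y_{l_*},\dots,Y_0$. Telescoping gives
$$|\langle z,W_q(x)\rangle|\le2+\sum_{l\ge1}2\lambda_l\sqrt{m\eta_{l-1}}\lesssim m^{\frac12-\frac1{2d}}=m^{1-\gamma}.\qquad∎$$

### C. The Upper Bound

The next lemma is the sparsification of Matoušek [14] and Siegel [15], arranged so that one prescribed linear functional is preserved.

**Lemma 3.** *Let $f=g_c$ be $V$-normalized, let $y\in\mathbb R^N$, and let $k\ge1$. There is a $k$-sparse $a$ with $\langle y,a\rangle=\langle y,c\rangle$ such that, on $\Omega$,*
$$\operatorname{Lip}(g_a-f)\lesssim Vk^{-\gamma},\qquad\|g_a-f\|_\infty\lesssim Vk^{-\gamma-1/d}.$$
*For $\tanh$, one may instead require $\|g_a-f\|_\infty\lesssim k^{-\gamma}$.*

*Proof.* Note that $\|\nabla v_i\|_1\le V$. If $k$ is below a constant depending on $d$, put all the weight on a coordinate where $|y_i|$ is largest. This can be done with $\langle y,a\rangle=\langle y,c\rangle$ and $\|a\|_1\le1$, and the estimates are then immediate.

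Otherwise, suppose that $c$ has $s>k$ nonzero entries. The $m=\lfloor s/2\rfloor$ smallest of them have modulus at most $2/s$. Apply Lemma 2 to these neurons, with $H$ the right derivative of $\varphi$ and $u_i=sc_i\nabla v_i/(2V)$. Prescribe the equations
$$\sum z_i|c_i|=0,\qquad\sum z_ic_iy_i=0,\qquad\sum z_ic_i\varphi(v_i(x))=0\quad(x\in X),$$
where $X\subset\Omega$ is a grid of at most $m/128$ points and mesh $O(m^{-1/d})$.

Replace these $c_i$ by $c_i(1\pm z_i)$, using a common sign. Both $\|c\|_1$ and $\langle y,c\rangle$ are unchanged. For one of the two signs, at least $m/4\ge s/12$ entries vanish.

The change in the network has Lipschitz constant $O(Vs^{-\gamma})$. Since it vanishes on $X$, its supremum is $O(Vs^{-\gamma-1/d})$. Repeat until at most $k$ entries remain. The support sizes decrease geometrically, so the changes sum to the stated bounds.

For the last assertion, use $H=\tanh$ and $u_i=(sc_i/2,0,\dots,0)$ in the same argument. ∎

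Let $(y,L)$ attain the maximum in Lemma 1, and let $J:C(\Omega)\to\mathcal P_n$ be linear. Apply Lemma 3 so as to preserve the functional $a\mapsto\langle y,a\rangle-L(Jg_a)$. With $q=J(f-g_a)$, inequality (3) gives
$$U_{k,n}(f)=\langle y,a\rangle+L(q)\le\max_\Omega f+\|(\mathrm{Id}-J)(g_a-f)\|_\infty.$$
Taking the better of $J=J_n$ and $J=0$, we conclude that
$$\Gamma^\varphi(k,n,V)\lesssim\frac{Vk^{-\gamma}}{n+k^{1/d}}\ \text{ for both activations},\qquad\Gamma^{\tanh}(k,n,V)\lesssim k^{-\gamma}. \tag{4}$$

### D. Removing the Polynomial

We turn to (1). We first need a filter that annihilates polynomials of degree $n$ and whose size does not grow with $n$.

**Lemma 4.** *For each $n\ge1$ there is an even real sequence $(h_r)_{|r|\le2n}$ with the following properties.*

1. *$|h_r|\lesssim(1+r^2)^{-1}$.*
2. *$\sum_rh_rq(t+r)=0$ for every univariate polynomial $q$ of degree at most $n$.*
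3. *$\hat h(\xi)=\sum_rh_re^{\mathrm ir\xi}$ is nonnegative, and is at least $1/16$ on $[\pi/2,\pi]$.*

*Proof.* Let $\eta(s)=\max(s-\frac14,0)^2$, and put
$$b(s)=\sum_{j=0}^{2n}\eta\Big(\frac j{2n}\Big)\binom{2n}js^j(1-s)^{2n-j},\qquad\hat h(\xi)=b\big(\sin^2(\xi/2)\big).$$
The finite difference formulas for derivatives of Bernstein polynomials give $|b|,|b'|,|b''|\le2$ on $[0,1]$. Hence $\hat h$ and $\hat h''$ are bounded independently of $n$, which proves property 1.

The terms with $j\le n/2$ vanish, so $\hat h$ has a zero of order at least $n+1$ at the origin. This is property 2. Finally, $b\ge\eta$ by Jensen's inequality, which gives property 3. ∎

### E. Recovering the Weights from a Remainder

Write $x=(x',x_d)$ with $x'\in Q=[-1,1]^{d-1}$. Let $\rho\ge1$ be an integer and $N=\rho^d$. Let $K\ge1$ be an integer, to be fixed below in terms of $d$. We start from $2N$ candidate neurons, indexed by
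$$I=\{1,\dots,\rho\}^{d-1}\times\{1,\dots,2\rho\}.$$
Put $R=K(d+1)\rho+1$ and $T=R+2n$, and use the coordinate $t=Tx_d$. For $i=(\alpha,\beta)\in I$ define
$$\ell_i(x')=K(\alpha\cdot x'+\beta),\qquad v_i=t-\ell_i(x'). \tag{5}$$
In these coordinates $\Omega=Q\times[-T,T]$. We have $|\ell_i|\le R-1$ and $|v_i|\le2T$ there.

Let $B=Q\times[-R,R]$. Let $\mu$ be the mixture, with weights proportional to $|h_r|$, of the uniform probability measures on the boxes $B+(0,r)\subset\Omega$. The operator
$$DG(x',t)=\sum_rh_rG(x',t+r)$$
annihilates $\mathcal P_n$ and satisfies
$$\int_B|DG|\,dx'dt\le|B|\,\|h\|_1\int|G|\,d\mu. \tag{6}$$

We now define one test function for each neuron. Fix an even smooth probability density $\theta$ supported in $[-\frac14,\frac14]$, and put $\kappa=(-1)^d(\theta*\theta)^{(2d)}$. Its Fourier transform $\xi^{2d}\hat\theta(\xi)^2$ is nonnegative, and is positive on $[\pi/2,\pi]$.

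For ReLU, let $\psi=\kappa''$ and let $w$ be the unit mass at $0$. For $\tanh$, let $\psi=-\kappa'$ and $dw=\operatorname{sech}^2(t)\,dt$. In both cases, integration by parts gives
$$\int\varphi(t+s)\psi(t)\,dt=(\kappa*w)(s). \tag{7}$$
The transform $\hat w(\xi)$ equals $1$ or $\pi\xi\operatorname{csch}(\pi\xi/2)$, and so is positive. Define
$$\Psi(x',t)=\big(\psi(t-\ell_i(x'))\big)_{i\in I},\qquad\mathcal K=\Big\{\int_B\Psi\,d\nu:\ \|\nu\|\le1\Big\}\subset\mathbb R^I,$$
where $\|\nu\|$ is the total variation of a signed measure.

**Lemma 5.** *For a suitable $K=K(d)$ there is an invertible matrix $A$, whose inverse has norm $O(1)$ on $\ell^4$ and on $\ell^\infty$, with the following property. For all $a\in\mathbb R^I$ and $p\in\mathcal P_n$ there is a signed measure $\nu$ with*
$$Aa=\int_B\Psi\,d\nu,\qquad\|\nu\|\lesssim\rho\int|g_a-p|\,d\mu.$$

*Proof.* Fix a smooth probability density $\chi$ with compact support in the interior of $Q$. Take $d\nu=\chi(x')\,D(g_a-p)\,dx'dt$. Once $K$ is fixed, (6) gives the bound on $\|\nu\|$. Since $Dp=0$, formula (7) gives the identity, with
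$$A_{ij}=\int_Q\chi(x')F\big(\ell_i(x')-\ell_j(x')\big)\,dx',\qquad F(s)=\sum_rh_r(\kappa*w)(s+r).$$
The function $F$ is even, so $A$ is symmetric. The constants in the rest of the proof are independent of $K$, $n$ and $\rho$.

By Lemma 4, each diagonal entry equals
$$F(0)=\frac1{2\pi}\int\hat h\,\hat\kappa\,\hat w\,d\xi\gtrsim1.$$
Removing $d$ derivatives from $\kappa$ gives a function $F_0$ with $F=F_0^{(d)}$. The decay of $h$ and $w$ implies $|F(s)|+|F_0(s)|\lesssim(1+s^2)^{-1}$.

Write $i-j=(\alpha,\beta)$. In any row, the off-diagonal entries with $\alpha=0$ have total modulus at most $\sum_{\beta\ne0}|F(K\beta)|\lesssim K^{-2}$. If $\alpha\ne0$, integrate by parts $d$ times in a coordinate $q$ with $|\alpha_q|=\|\alpha\|_\infty$. This gives
$$|A_{ij}|\le(K\|\alpha\|_\infty)^{-d}\int_Q|\partial_q^d\chi|\;\big|F_0(K(\alpha\cdot x'+\beta))\big|\,dx'.$$
The sum over $\beta\in\mathbb Z$ is $O((K\|\alpha\|_\infty)^{-d})$. Summing this over $\alpha\in\mathbb Z^{d-1}\setminus\{0\}$ gives $O(K^{-d})$.

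Fix $K$ so large that the off-diagonal entries of each row have total modulus at most $F(0)/2$. By Schur's test, $A/F(0)-\mathrm{Id}$ then has norm at most $1/2$ on every $\ell^p$. ∎

### F. Selecting a Random Half of the Layer

The following covering estimate is derived in the Appendix.

**Lemma 6.** *For $1\le j\le N$, the set $\mathcal K$ is covered by at most $e^{j/16}$ balls of $\ell^4(I)$ with radius $O\big(\rho^{-(d+2)/4}(N/j)^{2/3}\big)$.*

Thus the large entries of vectors in $A^{-1}\mathcal K$ can follow only a few patterns. A random half of $I$ misses a fixed fraction of each pattern, so a vector supported on that half cannot have many large entries.

**Lemma 7.** *There are $\delta=\delta(d)>0$ and a set $\Lambda\subset I$ of size $N$ with the following property. For all $1\le k\le N$, all $k$-sparse $a$ supported on $\Lambda$, and all $p\in\mathcal P_n$,*
$$\int|g_a-p|\,d\mu\ge\delta N^{-\gamma}(N/k)^{1/12}\|a\|_1. \tag{8}$$

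*Proof.* Divide $I$ into $N$ pairs. Form $\Lambda$ by choosing one index from each pair, uniformly and independently.

By Lemmas 5 and 6, for each $50\le j\le N$ the set $A^{-1}\mathcal K$ has a deterministic cover by at most $e^{j/16}$ balls of $\ell^4$ with radius
$$r_j=C\rho^{-(d+2)/4}(N/j)^{2/3}.$$
Let $z$ be a center of the $j$th cover. In each pair, mark one index at which $|z_i|$ is largest. Let $S(z)$ consist of $j$ marked indices with the largest values of $|z_i|$, and put $\tau(z)=\min_{i\in S(z)}|z_i|$. At most $2j$ entries of $z$ exceed $\tau(z)$ in modulus.

The members of $S(z)$ lie in distinct pairs, so Hoeffding's inequality gives
$$\Pr\big(|S(z)\setminus\Lambda|<j/4\big)\le e^{-j/8}.$$
Since $\sum_{j\ge50}e^{-j/16}<1$, we can fix $\Lambda$ with $|S(z)\setminus\Lambda|\ge j/4$ for every such $j$ and every center.

Let $a\in A^{-1}\mathcal K$ be supported on $\Lambda$, and let $a_1^*\ge a_2^*\ge\cdots$ be the moduli of its entries. Choose a center with $\|a-z\|_4\le r_j$. Since $a$ vanishes on $S(z)\setminus\Lambda$, we have $(j/4)\tau(z)^4\le r_j^4$. Moreover, at most $j$ entries of $a-z$ exceed $j^{-1/4}r_j$ in modulus. Therefore $a^*_{3j+1}\le3j^{-1/4}r_j$.

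Taking $j=\lfloor(s-1)/3\rfloor$ gives
$$a_s^*\lesssim\rho^{-(d+1)/2}(N/s)^{11/12} \tag{9}$$
for $150<s\le N$. The same estimate holds for $s\le150$, because $\|a\|_\infty\lesssim1$ and $\rho^{-(d+1)/2}N^{11/12}=\rho^{(5d-6)/12}\ge1$.

If $a$ is also $k$-sparse, summing (9) over $s\le k$ gives $\|a\|_1\lesssim\rho^{(d-1)/2}(k/N)^{1/12}$. By Lemma 5 and homogeneity, every $k$-sparse $a$ supported on $\Lambda$ then satisfies
$$\|a\|_1\lesssim\rho^{(d+1)/2}(k/N)^{1/12}\int|g_a-p|\,d\mu.$$
As $\rho^{(d+1)/2}=N^\gamma$, this is (8). ∎

### G. The Hyperbolic Tangent and ReLU Networks

Keep only the $N$ neurons in $\Lambda$, and assume that $\rho$ is at least a sufficiently large constant $\rho_0(d)$. We choose the output weights by Lemma 2.

For the hyperbolic tangent, take $H=\tanh$ and $u_i=(1,0,\dots,0)$. This gives $z$ with $\|z\|_1\ge N/2$ and $\|g_z\|_\infty\lesssim N^{1-\gamma}$.

For ReLU, work in the coordinates $(\rho x',t)$. The box $B$ then has sides comparable to $\rho$, and every $v_i$ has gradient in $[-K,K]^d$. Take $H=\mathbf 1_{[0,\infty)}$ and $u_i=\nabla v_i/K$. Prescribe the $d+1$ equations expressing $\sum z_iv_i\equiv0$. Also prescribe $g_z=0$ on a grid in $B$ with at most $N/128$ points and mesh $O(1)$.

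The resulting $g_z$ has Lipschitz constant $O(N^{1-\gamma})$ in these coordinates, so $|g_z|\lesssim N^{1-\gamma}$ on $B$. For $t<-R$ every neuron is zero. For $t>R$ every neuron is active, and $g_z=\sum z_iv_i=0$. The bound therefore holds on all of $\Omega$.

In both cases put $c=z/\|z\|_1$. Combining (2) and (8) proves the following.

**Proposition 8.** *Let $d\ge2$, $n\ge1$, $\rho\ge\rho_0(d)$ and $N=\rho^d$. For either activation there is a $2T$-normalized network $f$ of width $N$, with $T\asymp n+\rho$, such that $\|f\|_\infty\le C_2N^{-\gamma}$ and*
$$U_{k,n}(\pm f)\ge\pm\int f\,d\mu+\delta N^{-\gamma}(N/k)^{1/12}\qquad(1\le k\le N).$$
*In particular, its best certified range is at least $(\delta/C_2)(N/k)^{1/12}$ times as long as its true range.*

## IV. Range Bounding Results

**Theorem 1.** *For $d\ge2$, all integers $k,n\ge1$, and all $V>0$,*
$$\Gamma^{\operatorname{relu}}(k,n,V)\asymp\frac{V\,k^{-\frac{d+1}{2d}}}{n+k^{1/d}}.$$
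*The lower bound holds already for networks of width $O(k)$.*

**Theorem 2.** *For $d\ge2$, all integers $k,n\ge1$, and all $V>0$,*
$$\Gamma^{\tanh}(k,n,V)\lesssim k^{-\frac{d+1}{2d}}\min\Big\{1,\frac V{n+k^{1/d}}\Big\}.$$
*There is $C_0=C_0(d)$ such that $\Gamma^{\tanh}(k,n,V)\asymp k^{-\frac{d+1}{2d}}$ whenever $V\ge C_0(n+k^{1/d})$. The lower bound again holds at width $O(k)$.*

*Proof of both theorems.* The upper bounds are (4). In Proposition 8 take $\rho=\lceil C_3k^{1/d}\rceil$. Choose $C_3\ge1$ so large that $\rho\ge\rho_0$ and $\delta(N/k)^{1/12}\ge3C_2$. Then $N\asymp k$, $T\asymp n+k^{1/d}$, and
$$U_{k,n}(f)-\max_\Omega f\ge C_2N^{-\gamma}\gtrsim k^{-\gamma}.$$
For $\tanh$, this network is $V$-normalized as soon as $V\ge2T$. For ReLU, multiply every $v_i$ by $V/(2T)$. The network becomes $V$-normalized, and its overestimation is multiplied by the same factor. ∎

For three inputs, the ReLU rate is $Vk^{-2/3}/(n+k^{1/3})$. In general, polynomials of degree up to $k^{1/d}$ improve on linear enclosures by at most a constant factor in the worst case. Above that degree, the gain $1/n$ from the polynomial and the gain $k^{-\gamma}$ from grouping multiply.

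For the hyperbolic tangent, the quantity $k^\gamma\Gamma^{\tanh}$ is bounded below while $(n+k^{1/d})/V$ is small. It tends to zero as this ratio grows. We do not determine the rate of that decay.

## V. Case Study: The Room for Improvement over AMITE

We compare AMITE with the best possible expansion when $k=1$. For $n=2M\ge2$, the AMITE polynomial for ReLU [1] is
$$p_M(v)=\frac v2+\sum_{m=0}^M\frac{(-1)^{m+1}\sigma^{2m-1}v^{2m}}{\pi(2m)!\,(2m-1)},\qquad\sigma=\frac{((n+2)!)^{1/(n+2)}}V.$$
Split the integral $|v|/2=\pi^{-1}\int_0^\infty(1-\cos\xi v)\,\xi^{-2}d\xi$ at $\sigma$. Taylor's estimate for the cosine gives, for $|v|\le V$,
$$|\operatorname{relu}(v)-p_M(v)|\le\frac1\pi\int_\sigma^\infty\frac{d\xi}{\xi^2}+\frac1\pi\int_0^\sigma\frac{V^{n+2}\xi^n}{(n+2)!}\,d\xi=\frac{n+2}{\pi\sigma(n+1)}\le\frac{eV}{\pi(n+1)}.$$
The last step uses $\sigma V\ge(n+2)/e$. Hence, if its polynomial part is maximized exactly, the AMITE Taylor model overestimates the maximum of a $V$-normalized network by at most $2eV/(\pi(n+1))$.

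For a lower bound, take two copies of the neuron $u=\operatorname{relu}(Vx_1)$ with weights $\pm\frac12$, so that $f=0$. Collecting the majorants of a $(1,n)$-certificate by neuron gives polynomials $P_1\ge u/2$ and $P_2\ge-u/2$. If $b=\max(P_1+P_2)$, then $0\le2P_1-u\le2b$. So $b$ is at least the best uniform error of degree-$n$ approximation to ReLU on $[-V,V]$.

By Bernstein's theorem on $|v|$, that error is $(\beta_*+o(1))V/(2n)$, where $\beta_*=0.28016\ldots$ [16]. No choice of polynomials, even one adapted to the network, therefore improves the worst case of AMITE by a factor larger than
$$\frac{4e}{\pi\beta_*}+o(1),$$
which is below $12.4$ for large $n$. Grouping, in contrast, gains a factor of order $k^\gamma$ for $k\le n^d$, by Theorem 1.

## VI. Case Study: Multi-Neuron Linear Relaxations

### A. Two or More Inputs

Take $n=1$ in Lemma 1, and put $\bar x=(L(x_1),\dots,L(x_d))$. Condition (3) says that $L(1)=1$ and that, for every set $S$ of at most $k$ neurons,
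$$(\bar x,y_S)\in\operatorname{conv}\big\{\big(x,(\varphi(v_i(x)))_{i\in S}\big):x\in\Omega\big\}.$$
Thus $U_{k,1}$ is the value of the relaxation that imposes the exact convex hull of every $k$-neuron group, with the inputs included. For ReLU and $d\ge2$, Theorem 1 shows that its worst-case error has order
$$Vk^{-\frac{d+3}{2d}}.$$
The lower bound applies to every linear program built from valid inequalities that each involve the inputs and at most $k$ neuron outputs. The group constraints of [5], [6] are of this form.

### B. One Input

The assumption $d\ge2$ is necessary: for $d=1$, $k\ge3$ and $n\ge1$, we have $\Gamma^{\operatorname{relu}}(k,n,V)=0$.

To see this, choose one representative neuron for each kink of the layer in $(-1,1)$. Every neuron is either affine on $\Omega$, or an affine function plus a multiple of a representative. So $c$ is the sum of a vector $c'$ supported on representatives and some $2$-sparse vectors whose networks are affine. The latter serve as their own majorants.

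The function $\max f-f$ is a nonnegative combination of the hat functions whose nodes are the kinks and $\pm1$. Each term has at most three kinks. It therefore equals $p_l-g_{a^l}$, with $p_l$ affine and $a^l$ supported on at most three representatives. Comparing kinks gives $\sum a^l=c'$. All the majorants together sum to the constant $\max f$, as required.

## VII. Related Work

Salman et al. [7] identified the single-neuron convex barrier, and Baader et al. [8] studied the functions that such relaxations can bound exactly. Tjandraatmadja et al. [17] tightened the single-neuron hull by retaining the input variables. Shmuel and Katz [18] recently proposed selecting a few neurons for joint treatment.

The closest lower bound is that of Mao, Zhang and Vechev [9]. They show that even convex hulls of entire layers can lose arbitrarily much when layers are composed. That mechanism is absent for one hidden layer, where the hull of the entire layer is exact. Our bounds measure the loss within a layer, under a normalization and for every degree.

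The exponent $(d+3)/(2d)$ is familiar from the approximation of zonoids [19], [14], [15]. Our upper bound adapts the methods of [13]–[15]. Its passage from sparse approximation to local constraints parallels the approximate Carathéodory and Helly theorems of [20]. Lower bounds for sparse approximation do not by themselves yield a relaxation gap: they also hold for one input, where the gap vanishes by Section VI-B.

Lemma 7 is inspired by $L^1$ estimates for random subsystems of bounded orthonormal systems [21]–[23]. Those estimates compare the $L^1$ and $L^2$ norms up to logarithmic factors. Our application needs a gain in $N/k$ with no logarithmic loss, and we obtain it from incidences between slabs. The rounding in the Appendix is a variant of Maurey's empirical method, as used by Carl [24]. The test functions are localized ridgelets [25], and the use of Bernstein polynomials to design flat filters is classical [26].

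## VIII. Conclusion

For one normalized ReLU layer with a fixed number $d\ge2$ of inputs, we have determined the worst-case overestimation of polynomial range bounding, up to constants, for every degree and group size. For the hyperbolic tangent, we have done so until $n+k^{1/d}$ reaches the order of the domain parameter $V$. On single ReLU neurons, AMITE is already within a constant factor of the best expansion.

The hard networks depend on the degree, and the results make no claim about typical trained networks. They also do not cover input subdivision or auxiliary neurons. These extensions, the rate for $\tanh$ beyond its threshold, and the dependence on depth are left open.

## Appendix

We prove Lemma 6. In the coordinates $(\rho x',t)$, partition $B$ into $P\lesssim N$ unit cubes, called cells. Every component $\Psi_i$ is bounded and Lipschitz in these coordinates, with constants $O(1)$. Write $i\sim Z$ if $\Psi_i$ is nonzero somewhere on the cell $Z$. Let $\operatorname{dist}(Z,Z')$ be the maximum-norm distance between centers.

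**Incidences.** We claim that
$$\#\{i:\ i\sim Z,\ i\sim Z'\}\lesssim\frac{\rho^{d-1}}{1+\operatorname{dist}(Z,Z')}. \tag{10}$$
Let the centers be $(\rho x',t)$ and $(\rho y',s)$. Put $\Delta=\rho\|x'-y'\|_\infty$, which is an integer between $0$ and $2\rho$.

If $i=(\alpha,\beta)\sim Z$, then $|t-\ell_i(x')|\lesssim1$. So each $\alpha$ admits $O(1)$ values of $\beta$. If also $i\sim Z'$, then
$$|t-s-K\alpha\cdot(x'-y')|\lesssim1.$$
The existence of such an $\alpha$ forces $1+\operatorname{dist}(Z,Z')\lesssim1+\Delta$. This settles the case $\Delta=0$.

If $\Delta\ge1$, fix all coordinates of $\alpha$ except one in which $|x'_q-y'_q|=\Delta/\rho$. That coordinate has $O(1+\rho/\Delta)=O(\rho/\Delta)$ possible values. This proves (10).

**Dyadic decomposition.** At level $l\ge0$, partition the cells into $P_l=2^{ld}P$ dyadic cubes $\omega$ of side $2^{-l}$. Let $Z(\omega)$ be the cell containing $\omega$. Let $\Phi_\omega$ be the value of $\Psi$ at the center of $\omega$, minus its value at the center of the parent cube when $l\ge1$. Then $|\Phi_{\omega,i}|\lesssim2^{-l}$, and $\Phi_{\omega,i}=0$ unless $i\sim Z(\omega)$. Telescoping gives
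$$\mathcal K\subset\sum_{l\ge0}\mathcal K_l,\qquad\mathcal K_l=\Big\{\sum_{\omega\text{ of level }l}u_\omega\Phi_\omega:\ \|u\|_1\le1\Big\}.$$

**Covering one level.** Put $b=\frac12+\frac1{4d}\le\frac58$. We claim that, for every real $m>0$, the set $\mathcal K_l$ is covered in $\ell^4$ by at most
$$\exp\big(Cm\log(2+P_l/m)\big)\quad\text{balls of radius}\quad C\,2^{-3l/4}\rho^{(d-1)/4}m^{-b}. \tag{11}$$
For $m<1$, one ball at the origin suffices, by (10) with $Z=Z'$.

Let $m\ge1$ and $\|u\|_1\le1$. Independently round each $u_\omega$ to one of the two neighboring multiples of $1/m$, preserving its mean. Call the result $u+\zeta$. Rounding never reverses a sign, so $\mathbb E\|u+\zeta\|_1\le1$. With $\lambda_\omega=\min(|u_\omega|,1/m)$, we have
$$\mathbb E\zeta_\omega=0,\qquad\mathbb E\zeta_\omega^2\le\lambda_\omega/m,\qquad\mathbb E\zeta_\omega^4\le\lambda_\omega/m^3.$$
Put $s_i=\sum_{\omega:\,i\sim Z(\omega)}\lambda_\omega$. Expanding fourth powers gives
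$$\mathbb E\Big\|\sum_\omega\zeta_\omega\Phi_\omega\Big\|_4^4\lesssim2^{-4l}\sum_i\Big(\frac{s_i^2}{m^2}+\frac{s_i}{m^3}\Big). \tag{12}$$
By (10), $\sum_is_i\lesssim\rho^{d-1}$.

Let $\lambda(Z)=\sum_{\omega\subset Z}\lambda_\omega$. These numbers sum to at most $1$, and each is at most $2^{ld}/m$. Fix $Z$ and $r>0$, and separate the cells $Z'$ with $1+\operatorname{dist}(Z,Z')\le r$ from the others. Since $d\ge2$,
$$\sum_{Z'}\frac{\lambda(Z')}{1+\operatorname{dist}(Z,Z')}\lesssim\frac{2^{ld}}m\,r^{d-1}+\frac1r.$$
For $r=2^{-l}m^{1/d}$, the right side is $O(2^lm^{-1/d})$. Multiplying by $\lambda(Z)$, summing over $Z$, and using (10) yields
$$\sum_is_i^2\lesssim2^l\rho^{d-1}m^{-1/d}.$$
Thus (12) is $O(2^{-3l}\rho^{d-1}m^{-2-1/d})$.

By Markov's inequality, some outcome has $\|u+\zeta\|_1\le3$ and an $\ell^4$ error within the radius in (11). The vector $m(u+\zeta)$ is then an integer vector of $\ell^1$ norm at most $M=\lfloor3m\rfloor$. There are at most $2^M\binom{P_l+M}M$ such vectors, which proves (11).

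**Summing the levels.** Given $1\le j\le N$, apply (11) with
$$m_l=\epsilon\,j\,2^{-l}(j/N)^{1/15},\qquad0<\epsilon<1.$$
Only finitely many levels need more than one ball. Take all sums of centers, with one center from each level. The logarithm of the number of these sums is at most
$$C\epsilon j\,(j/N)^{1/15}\sum_{l\ge0}2^{-l}\Big(1+l+\log\frac Nj+\log\frac1\epsilon\Big)\lesssim j\,\epsilon\log\frac2\epsilon.$$
This is at most $j/16$ for a small enough $\epsilon=\epsilon(d)$.

Since $b\le5/8<3/4$, the radii are summable. Their sum is at most
$$C\rho^{(d-1)/4}N^{-b}(N/j)^{16b/15}\le C\rho^{-(d+2)/4}(N/j)^{2/3}.\qquad∎$$

## References

[1] M. J. Sanchirico III, X. Jiao, and C. Nataraj, "AMITE: A novel polynomial expansion for analyzing neural network nonlinearities," arXiv:2007.06226.

[2] K. Makino and M. Berz, "Taylor models and other validated functional inclusion methods," *Int. J. Pure Appl. Math.*, vol. 4, 2003.

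[3] C. Huang, J. Fan, W. Li, X. Chen, and Q. Zhu, "ReachNN: Reachability analysis of neural-network controlled systems," *ACM Trans. Embed. Comput. Syst.*, vol. 18, 2019.

[4] S. Dutta, X. Chen, and S. Sankaranarayanan, "Reachability analysis for neural feedback systems using regressive polynomial rule inference," *HSCC*, 2019.

[5] G. Singh, R. Ganvir, M. Püschel, and M. Vechev, "Beyond the single neuron convex barrier for neural network certification," *NeurIPS*, 2019.

[6] M. N. Müller, G. Makarchuk, G. Singh, M. Püschel, and M. Vechev, "PRIMA: General and precise neural network certification via scalable convex hull approximations," *POPL*, 2022.

[7] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, "A convex relaxation barrier to tight robustness verification of neural networks," *NeurIPS*, 2019.

[8] M. Baader, M. N. Müller, Y. Mao, and M. Vechev, "Expressivity of ReLU-networks under convex relaxations," *ICLR*, 2024, arXiv:2311.04015.

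[9] Y. Mao, Y. Zhang, and M. Vechev, "Expressiveness of multi-neuron convex relaxations in neural network certification," *ICLR*, 2026, arXiv:2410.06816.

[10] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015. Numbering as in arXiv:1203.5747.

[11] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

[12] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[13] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete Comput. Geom.*, vol. 13, 1995.

[14] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[15] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285.

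[16] R. S. Varga and A. J. Carpenter, "On the Bernstein conjecture in approximation theory," *Constr. Approx.*, vol. 1, 1985.

[17] C. Tjandraatmadja et al., "The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification," *NeurIPS*, 2020.

[18] I. Shmuel and G. Katz, "Neural network verification using partial multi-neuron relaxation," arXiv:2605.30155.

[19] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[20] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension," *Discrete Comput. Geom.*, vol. 64, 2020.

[21] M. Talagrand, "Selecting a proportion of characters," *Israel J. Math.*, vol. 108, 1998.

[22] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," arXiv:0801.3556.

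[23] W. Burstein, A. Iosevich, and B. Krause, "A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems," arXiv:2610.39025.

[24] B. Carl, "Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces," *Ann. Inst. Fourier*, vol. 35, 1985.

[25] E. J. Candès, "Harmonic analysis of neural networks," *Appl. Comput. Harmon. Anal.*, vol. 6, 1999.

[26] H. Caglar and A. N. Akansu, "A generalized parametric PR-QMF design technique based on Bernstein polynomial approximation," *IEEE Trans. Signal Process.*, vol. 41, 1993.
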